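# A Complete Characterization of the Hybrid Transmission Grid Architectures Enabling Efficient Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converting all AC lines outside a spanning tree to high-voltage direct current (HVDC) is known to give an exact convex relaxation of the optimal power flow (OPF) problem without injection lower bounds. This paper determines how much of that investment is necessary. It is shown that an architecture guarantees an exact relaxation if and only if every remaining AC loop is a triangle of short, thermally limited lines. On these architectures, the OPF problem is solvable in polynomial time. On every other architecture, the optimal cost can be strictly concave in a load, and the OPF problem becomes NP-hard once radial AC lines and HVDC lines are attached. In particular, a single AC loop of four identical lines suffices for NP-hardness, even at arbitrarily small voltage angles. The cheapest conversion that guarantees exactness is then computed in polynomial time. As a by-product, minimum cost flow with a single concave arc cost is proven NP-hard.

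## I. Introduction

Transmission grids are being reinforced to carry a growing share of renewable generation, and the conversion of existing AC lines to HVDC does so without new corridors. Hotz and Utschick [1] observed that this investment can also simplify grid operation. If the remaining AC lines form a spanning tree, the semidefinite relaxation of the OPF problem without injection lower bounds is exact. This hybrid architecture was later applied to nodal pricing [2], to more general AC/DC systems [3], and to the German grid [4].

Converter stations are expensive, and the tree architecture takes one conversion per independent loop. The central design question is therefore which loops may remain. Earlier work answers it only in part. Exactness is known for radial grids [5], [6] and for grids with ideal phase shifters outside a spanning tree [7]. The closest result is due to Madani, Sojoudi, and Lavaei [8], who proved exactness for grids whose loops are triangles and whose line limits bound voltage differences. Their theorem covers lossless grids, and lossy grids without reactive power limits.

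On the negative side, the relaxation can fail under apparent power limits [9]. AC feasibility is NP-hard on trees if injection lower bounds are imposed [10], and strongly NP-hard on lossless grids with many loops and large angles [11]. None of these results excludes that the formulation in [1] stays tractable, perhaps by another method, if a few longer loops are retained.

### A. Contributions and Outline

This work settles the question for the formulation in [1], which is recalled in Sections II and III. Section IV states the characterization. Section V proves sufficiency. It extends the triangle result of [8] to hybrid grids with losses, reactive power limits, line charging, and tap ratios at the same time. Section VI contains the main contribution, the matching converse: any other loop destroys convexity and, unless P = NP, rules out every efficient algorithm. Section VII derives the optimal upgrade, and Section VIII concludes the paper.

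### B. Notation

The imaginary unit is $\mathbf i$, the complex conjugate is $x^*$, and $\arg x\in(-\pi,\pi]$ with $\arg 0=0$. The conjugate transpose is $\boldsymbol A^{\mathrm H}$, and $\boldsymbol A\succeq\boldsymbol 0$ ($\succ\boldsymbol 0$) denotes a Hermitian positive semidefinite (definite) matrix. The all-ones vector is $\boldsymbol 1$, and $\boldsymbol e_n$ is a standard basis vector.

## II. System Model

### A. Architecture

**Definition 1.** An *architecture* is a connected simple graph $\mathcal H$ on $N\ge2$ buses whose edges, the AC branches, are each labeled *short* or *long*. A *loop* is a simple cycle of $\mathcal H$. A *pendant extension* of $\mathcal H$ adds new buses, each joined to $\mathcal H$ by one AC branch.

DC branches are not restricted by the architecture and may connect any buses.

**Definition 2.** An architecture satisfies the *triangle rule* if every loop consists of exactly three branches, all of them short.

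Under this rule, the blocks of $\mathcal H$ are single branches and triangles. The trees of [1] are a special case.

### B. Electrical Model

An AC branch $k$ from bus $i$ to bus $j$ has a series admittance $y_k$, passive shunt admittances $\hat y_k,\check y_k$, and nonzero voltage ratios $\hat\rho_k,\check\rho_k$. With $\rho_k=\hat\rho_k^*\check\rho_k$ and the bus voltages $\boldsymbol v=(V_n)$, its terminal currents are

$$\hat I_k=|\hat\rho_k|^2(y_k+\hat y_k)V_i-\rho_ky_kV_j,\qquad \check I_k=|\check\rho_k|^2(y_k+\check y_k)V_j-\rho_k^*y_kV_i .$$

As in [1], $\operatorname{Re}y_k>0$, $\operatorname{Im}y_k\le0$, and $|\hat y_k|,|\check y_k|\le|y_k|$. The impedance angle is $\zeta_k=-\arg y_k\in[0,\pi/2)$.

Let $I_n$ be the sum of the terminal currents at bus $n$ and the current of a passive bus shunt. A DC branch $l$ withdraws $p_l\ge0$ at its source and delivers $(1-\eta_l)p_l$, where $\eta_l\in[0,1)$. The injections are

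$$P_n=\operatorname{Re}(V_nI_n^*)+\sum_{l\text{ out of }n}p_l-\sum_{l\text{ into }n}(1-\eta_l)p_l,\qquad Q_n=\operatorname{Im}(V_nI_n^*).$$

## III. System Constraints

The constraints of [1] on injections, voltages, DC flows, currents, and voltage drops read

$$\begin{gathered}P_n\le\bar P_n,\qquad Q_n\le\bar Q_n,\qquad \underline V_n^2\le|V_n|^2\le\bar V_n^2,\qquad \underline p_l\le p_l\le\bar p_l,\\ |\hat I_k|^2\le\bar{\hat I}_k^2,\qquad|\check I_k|^2\le\bar{\check I}_k^2,\qquad(1+\underline\nu_k)^2|V_i|^2\le|V_j|^2\le(1+\bar\nu_k)^2|V_i|^2,\end{gathered}\tag{1}$$

with finite bounds and $\underline V_n>0$. The bounds $\bar P_n,\bar Q_n$ equal generation capacity minus load. A long branch additionally carries the angle constraint

$$\operatorname{Re}(V_i^*V_j)\ge0,\qquad\tan\underline\delta_k\operatorname{Re}(V_i^*V_j)\le\operatorname{Im}(V_i^*V_j)\le\tan\bar\delta_k\operatorname{Re}(V_i^*V_j),\tag{2}$$

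where $-\pi/2<\underline\delta_k\le-\arg\rho_k\le\bar\delta_k<\pi/2$.

**Definition 3.** A short branch carries no angle constraint, has $\rho_k>0$, and satisfies

$$\max\{|\arg(1+\hat y_k/y_k)|,\,|\arg(1+\check y_k/y_k)|\}\le\chi\le\zeta_k\le\pi/2-\chi,\tag{3}$$

where the constant $\chi\ge0$ is common to all short branches.

Without branch shunts, (3) always holds with $\chi=0$. For the lines in Section VII-B, its left-hand side is about $10^{-5}$. In practice, a line is thus short if its thermal rating and the voltage bounds already imply its angle limit. Keeping such an implied constraint, as [1] does, changes none of the exactness results below.

## IV. Optimal Power Flow

### A. Problem and Convex Relaxation

The total loss is $\sum_nP_n$. Up to a constant, the weighted sum of generation cost and loss in [1] is therefore $\sum_nc_nP_n$ with $c_n>0$. The OPF problem minimizes this objective subject to (1) and (2). With suitable Hermitian matrices $\boldsymbol C_m$, it reads

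$$\min_{\boldsymbol v,\boldsymbol p}\ \boldsymbol v^{\mathrm H}\boldsymbol C_0\boldsymbol v+\boldsymbol h_0^{\mathrm T}\boldsymbol p\quad\text{s.t.}\quad\boldsymbol v^{\mathrm H}\boldsymbol C_m\boldsymbol v+\boldsymbol h_m^{\mathrm T}\boldsymbol p\le\beta_m,\quad m=1,\dots,M.\tag{4}$$

Its semidefinite relaxation is

$$\min_{\boldsymbol W\succeq\boldsymbol 0,\,\boldsymbol p}\ \operatorname{tr}(\boldsymbol C_0\boldsymbol W)+\boldsymbol h_0^{\mathrm T}\boldsymbol p\quad\text{s.t.}\quad\operatorname{tr}(\boldsymbol C_m\boldsymbol W)+\boldsymbol h_m^{\mathrm T}\boldsymbol p\le\beta_m,\quad m=1,\dots,M.\tag{5}$$

An *instance* on $\mathcal H$ consists of AC branch parameters, DC branches, and *operating data*, that is, bounds, costs, and bus shunts.

**Definition 4.** An *$\varepsilon$-solution* of (4) is a rational point that violates no constraint by more than $\varepsilon$ and whose objective exceeds the optimal value by at most $\varepsilon$. A class of instances is *efficiently solvable* if, for rational data, an algorithm returns an $\varepsilon$-solution or correctly reports infeasibility in time polynomial in the input length and $\log(1/\varepsilon)$.

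### B. Characterization of the Architectures

**Theorem 1.** *For every architecture $\mathcal H$, the following are equivalent.*

*(a) $\mathcal H$ satisfies the triangle rule.*

*(b) For every instance on $\mathcal H$, (4) and (5) have the same optimal value.*

*(c) For every instance on $\mathcal H$, the optimal value of (4) is convex in the loads, that is, in $(\bar P_n,\bar Q_n)_n$.*

*Moreover, the class of all instances that satisfy the triangle rule is efficiently solvable. For every fixed $\mathcal H$ that violates it, computing an $\varepsilon$-solution on pendant extensions of $\mathcal H$ is NP-hard.*

*Proof.* Theorem 3 below gives (a)⇒(b) and efficient solvability. The value of (5) is convex in its right-hand sides, so (b)⇒(c). Theorem 4 gives (c)⇒(a), and Theorem 5 gives the hardness. ∎

## V. Exactness of the Relaxation

As in [1] and [6], exactness is derived from the rank of a dual matrix. The rank bound of van der Holst for trees [12], which is used there, is replaced by a condition on the phases around each triangle.

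### A. Sufficient Condition for Rank-1 Solutions

**Lemma 1.** *Let every loop of $\mathcal H$ be a triangle. Let $\boldsymbol\Psi\succeq\boldsymbol 0$ have nonzero off-diagonal elements exactly on the branches of $\mathcal H$. If $\Psi_{hi}\Psi_{ij}\Psi_{jh}$ is not a positive real number for any triangle $h,i,j$, then $\operatorname{rank}\boldsymbol\Psi\ge N-1$.*

*Proof.* Otherwise, some null vector $\boldsymbol x\ne\boldsymbol 0$ has a zero element. By connectivity, there are adjacent buses $h,i$ with $x_h=0\ne x_i$. The form $\boldsymbol x^{\mathrm H}\boldsymbol\Psi\boldsymbol x=0$ splits into nonnegative terms, one per component of $\mathcal H-h$. Hence $\boldsymbol x$ remains a null vector when it is set to zero outside the component $\mathcal C$ that contains $i$.

Row $h$ of $\boldsymbol\Psi\boldsymbol x=\boldsymbol 0$ shows that $h$ has another neighbor $j\in\mathcal C$ with $x_j\ne0$. A path in $\mathcal C$ between two neighbors of $h$ closes a loop, so it is a single branch. Thus $ij$ is a bridge of $\mathcal C$, and $h$ has no third neighbor in $\mathcal C$. It follows that $x_j=-\Psi_{hi}x_i/\Psi_{hj}$.

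Multiplying $\boldsymbol x$ by $e^{\mathbf i\vartheta}$ on the side of the bridge that contains $j$ changes only the term $2\operatorname{Re}(x_i^*\Psi_{ij}x_je^{\mathbf i\vartheta})$ of the form. As $\vartheta=0$ is a minimizer, $x_i^*\Psi_{ij}x_j$ is real and negative. Substituting $x_j$ gives $\Psi_{hi}\Psi_{ij}\Psi_{jh}>0$, a contradiction. ∎

### B. Fulfillment of the Rank-1 Condition

The next lemma shows that nonnegative nodal prices cannot produce the critical phase.

**Lemma 2.** *On a triangle of short branches, let $\operatorname{Re}\omega_n>0$ and $\operatorname{Im}\omega_n\ge0$ for $n=1,2,3$. For $ij\in\{12,23,31\}$, let*

$$w_{ij}=\omega_iy_{ij}+(\omega_jy_{ij})^*+r_{ij},\tag{6}$$

*where $|\arg r_{ij}|\le\chi$. Then $|\arg w_{12}+\arg w_{23}+\arg w_{31}|<\pi$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\mathcal H$ satisfy the triangle rule, and let the $\beta_m$ be arbitrary. If (5) has a feasible point with $\boldsymbol W\succ\boldsymbol 0$, then all its optimizers have rank at most one.*

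*Proof.* By Slater's condition, there are multipliers $\mu_m\ge0$ such that $\boldsymbol\Psi=\boldsymbol C_0+\sum_m\mu_m\boldsymbol C_m\succeq\boldsymbol 0$ and $\operatorname{tr}(\boldsymbol\Psi\boldsymbol W)=0$ for every optimizer. It suffices to verify the assumptions of Lemma 1.

Let $\operatorname{Re}\omega_n\ge c_n>0$ and $\operatorname{Im}\omega_n\ge0$ be the total coefficients of $P_n$ and $Q_n$ in the Lagrangian. For a branch $k$ from $i$ to $j$, collecting the terms in $V_i^*V_j$ gives $\Psi_{ij}=-\rho_kw_{ij}/2$, with $w_{ij}$ of the form (6). All other off-diagonal elements follow by symmetry or vanish.

The current limits contribute nonnegative multiples of $(1+\hat y_k/y_k)^*$ and $1+\check y_k/y_k$ to $r_{ij}$. On a long branch, (2) adds terms with the arguments

$$-\arg\rho_k,\qquad-\pi/2-\underline\delta_k-\arg\rho_k,\qquad\pi/2-\bar\delta_k-\arg\rho_k .$$

All these terms have nonnegative real part, while $\operatorname{Re}(\omega_ny_k)>0$. Hence $\Psi_{ij}\ne0$, which is the half-plane argument of [1].

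On a short branch, $\rho_k>0$, and $|\arg r_{ij}|\le\chi$ by (3). Reversing the branch conjugates $w_{ij}$ and preserves the form (6). By Lemma 2, the product of the $w_{ij}$ around a triangle is not a negative real number. So the product of the $\Psi_{ij}$ is not a positive one. ∎

### C. Solution Recovery

**Theorem 3.** *Let $\mathcal H$ satisfy the triangle rule. For every $\boldsymbol W\succeq\boldsymbol 0$, there is a vector $\boldsymbol v$ with*

$$\boldsymbol v^{\mathrm H}\boldsymbol C_m\boldsymbol v\le\operatorname{tr}(\boldsymbol C_m\boldsymbol W),\qquad m=0,\dots,M.\tag{7}$$

*Hence (4) and (5) have the same optimal value. The class of these instances is efficiently solvable.*

*Proof.* Regard a block $\mathcal B$ of $\mathcal H$ as a grid of its own, without bus shunts or DC branches. Let $\boldsymbol W_{\mathcal B}$ be the corresponding principal submatrix. In the relaxation for this grid, set each right-hand side to the value of the constraint function at $\boldsymbol W_{\mathcal B}$ plus $\epsilon>0$. The feasible set is compact and contains a positive definite matrix near $\boldsymbol W_{\mathcal B}$. By Theorem 2, it contains a matrix of rank at most one.

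Letting $\epsilon\to0$ gives a vector $\boldsymbol v_{\mathcal B}$ that satisfies (7) for all constraints of the block. As voltages are bounded from both sides, $|V_n|^2=W_{nn}$.

The blocks are arranged in a tree, so the vectors $\boldsymbol v_{\mathcal B}$ can be rotated one after another to agree on shared buses. Each AC injection is a sum of block injections and a shunt term that depends only on $|V_n|^2$. This proves (7) for $m\ge1$, and the case $m=0$ follows from $c_n>0$.

For the algorithm, assume $\varepsilon<\min_n\underline V_n^2$ and increase all $\beta_m$ by $\varepsilon/2$. If (4) is feasible, the resulting bounded feasible set of (5) contains a ball of $\varepsilon/4$-optimal points whose radius has polynomial encoding length. The ellipsoid method [13] therefore proves infeasibility or finds a rational pair $(\boldsymbol W,\boldsymbol p)$ with $\boldsymbol W\succeq\boldsymbol 0$ that is feasible and optimal within $\varepsilon/2$.

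For each block, (7) is a solvable system of quadratic inequalities in at most six real unknowns. With a fixed number of unknowns, a solution can be approximated in time polynomial in the input length and the number of bits requested [14]. The errors of the rotations only add up along the tree of blocks, so polynomially many bits give an $\varepsilon$-solution. ∎

## VI. Necessity of the Triangle Rule

### A. Concavity of the Optimal Cost

Consider lines with unit voltage ratios, no branch shunts, and admittances

$$y_k=\kappa g_k-\mathbf ib_k,\qquad g_k,b_k,\kappa>0.\tag{8}$$

The following theorem shows that a violation of the triangle rule breaks convexity for generic low-loss lines.

**Theorem 4.** *Let $\mathcal H$ violate the triangle rule. For all $\boldsymbol b>\boldsymbol 0$ outside the zero set of a nonzero polynomial, all $\boldsymbol g>\boldsymbol 0$, and all sufficiently small $\kappa$, the AC grid (8) admits operating data and a bus $o$ with the following property. If $\varphi(t)$ is the optimal value of (4) after $\bar P_o$ is lowered by $t$, then on some open interval $\varphi$ is analytic and*

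$$\varphi'(t)>0,\qquad\varphi''(t)<0 .$$

*The data can be chosen so that, up to a common phase, all feasible voltage profiles are arbitrarily close to $\boldsymbol 1$. They can be chosen rational if $\boldsymbol b,\boldsymbol g,\kappa$ are rational.*

*Proof.* See Appendix B. ∎

A convex function below a strictly concave one on an open interval cannot touch it. This gives the following consequence.

**Corollary 1.** *On this interval, every relaxation whose optimal value is convex in the loads has a positive gap. This includes (5), the second-order cone relaxation, and the Lagrangian dual on which nodal pricing is based [2].*

The mechanism is as follows. Partition the buses into three connected, pairwise adjacent *zones* $\mathcal A_1,\mathcal A_2,\mathcal A_3$. For real nodal prices $\lambda_n$, let

$$J_{qq'}=\sum b_{ij}(\lambda_j-\lambda_i),\qquad a_{qq'}=\sum g_{ij}(\lambda_i+\lambda_j),\tag{9}$$

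where the sums run over the lines with $i\in\mathcal A_q$ and $j\in\mathcal A_{q'}$. Congested lines make each zone move like a single phasor. If $J_{12}=J_{23}=J_{31}=1$, the cost contains a multiple of the signed area spanned by the three phasors, which is an indefinite quadratic form. Prices can rise all the way around the three zones only if they fall inside a zone, and this takes a fourth line.

For a uniform ratio $R/X=\kappa$, the threshold is explicit.

**Proposition 1.** *Let $\boldsymbol g=\boldsymbol b$. The conclusion of Theorem 4 holds if some zones and positive prices satisfy $J_{12}=J_{23}=J_{31}=1$ and*

$$\kappa^2(a_{12}a_{23}+a_{23}a_{31}+a_{31}a_{12})<1.\tag{10}$$

*Proof.* See Appendix B. ∎

For example, take a ring of four lines with $b_k=1$ and $X/R=10$. Assign the prices $1,2,3,4$, and let the first and last bus form one zone. The $a_{qq'}$ are $3,5,7$, so the left-hand side of (10) is $0.71$.

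### B. A Hard Flow Problem

One concave direction makes quadratic programming over general polytopes NP-hard [15]. DC branches, however, only provide network flows. The complexity of minimum cost flow with a fixed number of concave arc costs is stated as unknown in [16], and it is resolved next. The graph used is the counting gadget of Disser and Skutella [17], a simplification of Zadeh's networks [18]. The new elements are the identity (11) and the series connection of two gadgets.

Let $d_1,\dots,d_L$ be positive integers with partial sums $D_i$, where $D_0=0$ and $d_i\ge D_{i-1}$. Their *ladder* is the acyclic network with nodes $\hat n_i,\check n_i$ for $0\le i\le L$, source $\hat n_L$, and sink $\check n_L$. Level $i\ge1$ has four arcs, each of capacity $D_i/2$:

- the *rails* $\hat n_i\to\hat n_{i-1}$ and $\check n_{i-1}\to\check n_i$, with unit cost $0$;
- the *crossings* $\hat n_i\to\check n_{i-1}$ and $\hat n_{i-1}\to\check n_i$, with unit cost $D_i$.

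Consider a SUBSET SUM instance with positive integers $a_1,\dots,a_L$ and target $a_0>0$, and let $A=\sum_{i=0}^La_i$. Build one ladder with $d_i=2^iA$ and a second with $d_i=2^iA+a_i$. Merge the sink of the first and the source of the second into a *junction* with supply $a_0$.

For a vector $\boldsymbol z$ of arc flows, let $K(\boldsymbol z)$ be its cost and $x$ the flow out of the first source. Let $\mathcal Z$ be the set of flows within the capacities that send $x\ge0$ through the first ladder and $x+a_0$ through the second. Define

$$\Gamma(\boldsymbol z)=K(\boldsymbol z)-x^2-(x+a_0)^2,\qquad\Gamma^\star=\min_{\boldsymbol z\in\mathcal Z}\Gamma(\boldsymbol z).$$

**Lemma 3.** *The set $\mathcal Z$ is nonempty. If the SUBSET SUM instance is solvable, then $\Gamma^\star=0$. Otherwise, $\Gamma^\star\ge1/(4L^2)$.*

*Proof.* Consider a flow through one ladder. Let $x_i$ be the amount that leaves $\hat n_i$ on level $i$, with $x_0=0$. By conservation, the same amount enters $\check n_i$ on level $i$. Moreover, the two rails together carry $x_i+x_{i-1}$, and the two crossings carry $x_i-x_{i-1}$. The cost of the flow minus $x_L^2$ is therefore

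$$\sum_{i=1}^LD_i(x_i-x_{i-1})-x_L^2=\sum_{i=1}^L(D_i-x_i-x_{i-1})(x_i-x_{i-1}),\tag{11}$$

where all factors on the right are nonnegative.

The set $X_i$ of subset sums of $d_1,\dots,d_i$ satisfies $X_i=X_{i-1}\cup(D_i-X_{i-1})$. Every element of $X_L$ is thus reached by a sequence with $x_i\in\{x_{i-1},D_i-x_{i-1}\}$. This sequence is nondecreasing, because $x_{i-1}\le D_{i-1}\le D_i/2$. Splitting the rail and crossing totals equally gives a feasible flow for which (11) vanishes. Scaling down such a flow in the second ladder to the value $a_0$ shows $\mathcal Z\ne\emptyset$.

Conversely, if (11) is below $1/(4L^2)$, each term has a factor below $1/(2L)$. By induction, $x_L$ is at distance less than $1/2$ from $X_L$.

On $\mathcal Z$, the function $\Gamma$ is the sum of (11) over both ladders. Consequently, $\Gamma^\star=0$ if some index sets $S,S'$ satisfy

$$a_0+\sum_{i\in S}2^iA=\sum_{i\in S'}(2^iA+a_i),$$

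and $\Gamma^\star\ge1/(4L^2)$ otherwise. Since $|a_0-\sum_{i\in S'}a_i|<A$, this equation holds if and only if $S=S'$ and $\sum_{i\in S}a_i=a_0$. ∎

**Corollary 2.** *The capacitated minimum cost flow problem is NP-hard if one arc has a concave quadratic cost and all other arcs have linear costs.*

*Proof.* Add a node with a sufficiently large supply. Join it to the first source by an arc of cost $-x^2-(x+a_0)^2$, and to the last sink by an arc of cost zero. ∎

### C. Hardness of the OPF Problem

The offending loop provides the concave cost, and the losses of DC branches provide the linear ones.

**Theorem 5.** *Let $\mathcal H$ violate the triangle rule, and fix a rational instance on $\mathcal H$ from Theorem 4 or Proposition 1. Computing an $\varepsilon$-solution is NP-hard for the feasible instances obtained from it by adding pendant buses and DC branches.*

*Proof.* See Appendix C. ∎

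Applied to the ring above, this proves NP-hardness for hybrid grids with exactly one AC loop, made of four identical lines. Converting any one of these four lines makes the same class efficiently solvable.

## VII. Optimal Upgrade

### A. Selection of the Lines

Consider a connected AC grid with $N$ buses and $N_{\mathcal E}$ lines, each labeled short or long. An *admissible upgrade* converts some lines to HVDC so that the remaining AC subgrid is connected and has property (b) of Theorem 1.

In each triangle of short lines, mark two lines. Call a family of such triangles *independent* if its marked lines are distinct and form a forest. Let $N_\triangle$ be the largest size of an independent family. The link between such families and matroid parity is classical [19], [20].

**Theorem 6.** *The minimum number of conversions in an admissible upgrade is*

$$N_{\mathcal E}-N+1-N_\triangle .$$

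*For arbitrary rational conversion costs of the lines, a cheapest admissible upgrade can be computed in polynomial time.*

*Proof.* By Theorem 1, an upgrade is admissible if and only if the remaining AC subgrid is connected and satisfies the triangle rule. Deleting the unmarked line of each triangle of such a subgrid leaves a spanning tree.

Conversely, extend the marked lines of $n$ independent triangles to a spanning tree and add their unmarked lines. The fundamental cycles are these triangles. They are edge-disjoint, so no other loop exists. The resulting subgrid has $N-1+n$ lines, which proves the formula.

Iwata and Kobayashi [21] proved the following. For a matrix over $\mathbb F_2$ whose columns are grouped into weighted pairs, a column basis of maximum weight that consists of pairs can be found in polynomial time, if one exists.

For each $n\le(N-1)/2$, apply this result in $\mathbb F_2^{N-1}\oplus\mathbb F_2^{N-1-2n}$. Each triangle of short lines gives the pair of reduced incidence vectors of its marked lines, weighted by the total conversion cost of its three lines. In addition, the reduced incidence vector of each line is paired with each unit vector of the second summand, weighted by the cost of that line.

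A basis consists of $n$ triangles and $N-1-2n$ further lines, where the marked and the further lines form a spanning tree. Its weight is the conversion cost avoided. It remains to select the best $n$. ∎

### B. Case Study: The PJM System

The five-bus system in [1] consists of the triangle 1–4–5 and the path 1–2–3–4. Two of its lines are converted in [1].

For the triangle lines, the data in [1, Table II] give $\zeta_k\approx84.3^\circ$, so (3) holds with $\chi=10^{-3}$. Their ratings imply $|V_i-V_j|\le0.14$ p.u., which limits the angle differences to $9^\circ$. The angle limits of $\pm50^\circ$ are thus redundant, and these lines are short. Consequently, converting line 3–4 alone guarantees exactness for all loads and positive costs.

For the converse, neglect line charging and note that all lines have $R/X=0.1$. Take the zones $\{2\}$, $\{3\}$, and $\{1,4,5\}$, with prices at buses 1 to 4 proportional to $(200,481,589,886)$. After scaling, $J_{12}=J_{23}=J_{31}=1$ and

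$$(a_{31},a_{12},a_{23})=\left(\tfrac{681}{281},\tfrac{1070}{108},\tfrac{1475}{297}\right).$$

The left-hand side of (10) is about $0.85$. The zones remain connected if any one line of the triangle is converted. Hence, with these impedances, the original grid has a relaxation gap for some operating data, and converting one triangle line does not remove this possibility.

## VIII. Conclusion

For the OPF formulation of Hotz and Utschick, a single topological rule separates the architectures with an exact relaxation and a polynomial time algorithm from those with a nonconvex cost and an NP-hard OPF problem. Their tree architecture uses the fewest conversions precisely when the grid has no triangle of short lines. In all cases, the cheapest upgrade can be computed efficiently.

These are guarantees over all operating data, so particular instances may still be exact on other topologies. The hardness for a single loop is of the weak type, as the reduction uses exponentially small tolerances, DC ratings, and loss factors. The positive results omit injection lower bounds, without which even trees are hard [10]. Finding the cheapest upgrade for a prescribed range of loads and costs remains open.

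## Appendix A: Proof of Lemma 2

Let $\alpha_n=\arg\omega_n\in[0,\pi/2)$ and $\psi_{ij}=\arg w_{ij}$. Reversing the orientation negates all $\psi_{ij}$, so it suffices to show that their sum is below $\pi$.

By (3), all summands in (6) have arguments of magnitude at most $\pi/2-\chi$, and the first two have positive real part. Hence $\psi_{ij}\le\pi/2-\chi$ and $\psi_{ij}<\pi/2$. If some $\psi_{ij}\le\chi$, the claim follows. Otherwise, dropping $r_{ij}$ does not decrease $\psi_{ij}$, so all $r_{ij}$ may be assumed zero.

The two remaining summands have the arguments $\alpha_i-\zeta_{ij}$ and $\zeta_{ij}-\alpha_j$. Call the branch $ij$ type I if the former is at least the latter, and type II otherwise. Then

$$\psi_{ij}\le\alpha_i\quad\text{(type I)},\qquad\psi_{ij}<\pi/2-\alpha_j\quad\text{(type II)}.$$

If both types occur, a type II branch $hi$ is followed by a type I branch $ij$. Thus $\psi_{hi}+\psi_{ij}<\pi/2$, and the claim follows.

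If all branches are of type I, choose $ij$ with $|\omega_i|\le|\omega_j|$. If all are of type II, choose $ij$ with $|\omega_j|\le|\omega_i|$. In both cases, the summand with the larger argument is not the longer one. So $\psi_{ij}$ is at most the mean $(\alpha_i-\alpha_j)/2$ of the two arguments. With $h$ the third bus, the sum of the three phases is at most

$$\frac{\alpha_i+\alpha_j}{2}+\alpha_h<\pi$$

for type I. For type II, it is strictly less than $\pi-\alpha_h-(\alpha_i+\alpha_j)/2\le\pi$. ∎

## Appendix B: Proof of Theorem 4 and Proposition 1

*1) Zones and prices.* Two cases are distinguished.

*Case L: $\mathcal H$ has a loop of at least four lines.* Let $n_0,n_1,n_2,n_3$ be consecutive buses on it. Put $n_1$ into $\mathcal A_1$, $n_2$ into $\mathcal A_2$, and the rest of the loop into $\mathcal A_3$. Extend these sets to a partition into connected zones.

The determinant of the map $(\lambda_{n_1},\lambda_{n_2},\lambda_{n_3})\mapsto(J_{31},J_{12},J_{23})$, with all other prices zero, is a polynomial in $\boldsymbol b$. It equals $1$ when $\boldsymbol b$ is the indicator of the loop. Outside its zero set, choose prices with $J_{12}=J_{23}=J_{31}=1$. Pick any buses $m_q\in\mathcal A_q$.

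*Case T: all loops are triangles.* Then some triangle $m_1,m_2,m_3$ has a long branch $m_3m_1$. Deleting its three branches leaves three components $\mathcal A_q\ni m_q$, since otherwise a longer loop would exist. Choose prices that are constant on each zone and satisfy $J_{12}=J_{23}=1$.

In both cases, let $E_q=\sum g_{ij}(\lambda_i-\lambda_j)$, summed over the lines with $i\in\mathcal A_q$ and $j\notin\mathcal A_q$. It may be assumed that $E_1,E_2\le0$:

- In Case L, two of the $E_q$ are nonpositive after possibly negating all prices. Give these two zones the numbers 1 and 2, in the order that makes $J_{12}=+1$.
- In Case T, $E_1<0<E_3$. If $E_2>0$, negate all prices and exchange zones 1 and 3.

Adding a constant to all prices changes neither $J_{qq'}$ nor $E_q$. So let all prices be at least $\lambda_0\ge1$, where $\lambda_0$ is fixed below. For $q=1,2$, place a shunt conductance $-\kappa E_q/(2\lambda_{m_q})\ge0$ at $m_q$.

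*2) The quadratic form.* Let $\mathcal X$ be the real vector space of vectors $\boldsymbol x$ that equal some $x_1$ on $\mathcal A_1$, some $x_2$ on $\mathcal A_2$, and $0$ on $\mathcal A_3$. In Case T, $x_1$ is additionally required to be real. A line $ij$ contributes

$$b_{ij}(\lambda_j-\lambda_i)\operatorname{Im}(V_i^*V_j)+\frac{\kappa g_{ij}}2\Big[(\lambda_i-\lambda_j)(|V_i|^2-|V_j|^2)+(\lambda_i+\lambda_j)|V_i-V_j|^2\Big]$$

to $\Lambda(\boldsymbol v)=\sum_n\lambda_nP_n(\boldsymbol v)$.

Let $\boldsymbol v=\boldsymbol 1+\boldsymbol x$ with $\boldsymbol x\in\mathcal X$. The first terms sum to $\operatorname{Im}(x_1^*x_2)+(J_{31}-1)\operatorname{Im}x_1$, and the last product vanishes in both cases. The terms $\kappa E_q|1+x_q|^2/2$ for $q=1,2$ are canceled by the shunts. Hence $\Lambda(\boldsymbol 1+\boldsymbol x)=\Lambda(\boldsymbol 1)+F(\boldsymbol x)$, where

$$F(\boldsymbol x)=\operatorname{Im}(x_1^*x_2)+\frac\kappa2\left(a_{31}|x_1|^2+a_{23}|x_2|^2+a_{12}|x_1-x_2|^2\right).$$

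*3) Load buses.* Write $\boldsymbol x=\boldsymbol u+\mathbf i\boldsymbol\theta$, and let $\boldsymbol L_b,\boldsymbol L_g$ be the Laplacians of $\mathcal H$ with weights $\boldsymbol b,\boldsymbol g$. With $G_n$ the shunt conductance at bus $n$, the derivative of $P_n$ at $\boldsymbol 1$ in the direction $\boldsymbol x$ is

$$\ell_n(\boldsymbol x)=[\boldsymbol L_b\boldsymbol\theta+\kappa\boldsymbol L_g\boldsymbol u]_n+2G_n[\boldsymbol u]_n .$$

The admissible $\boldsymbol\theta$ vanish on $\mathcal A_3$, so $\boldsymbol L_b$ is injective on them. Thus there is a set $\mathcal I$ of two buses (Case L) or one bus (Case T) for which $\boldsymbol\theta\mapsto[\boldsymbol L_b\boldsymbol\theta]_{\mathcal I}$ is bijective. In particular, $\boldsymbol\ell=(\ell_n)_{n\in\mathcal I}$ maps $\mathcal X$ onto $\mathbb R^{\mathcal I}$. Fix $o\in\mathcal I$. Two properties are needed:

- (P1) $F$ is positive definite on $\ker\boldsymbol\ell$.
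- (P2) Some $\hat{\boldsymbol x}\in\mathcal X$ has $\boldsymbol\ell(\hat{\boldsymbol x})=-\boldsymbol e_o$ and $F(\hat{\boldsymbol x})<0$.

On $\ker\boldsymbol\ell$, $\|\boldsymbol\theta\|=O(\kappa)\|\boldsymbol u\|$, uniformly in $\lambda_0\ge1$. Writing $x_q=u_q+\mathbf i\theta_q$, it follows that

$$|\operatorname{Im}(x_1^*x_2)|=|u_1\theta_2-u_2\theta_1|\le C\kappa(|x_1|^2+|x_2|^2)$$

on the kernel, with $C$ independent of $\kappa$ and $\lambda_0$. Fixing $\lambda_0$ so large that $a_{31},a_{23}>2C$ gives (P1).

For $\kappa=0$, the equation $\boldsymbol\ell(\boldsymbol x)=-\boldsymbol e_o$ determines $\boldsymbol\theta\ne\boldsymbol 0$ and leaves $\boldsymbol u$ free. Choose $\boldsymbol u$ with $u_1\theta_2-u_2\theta_1<0$. With this $\boldsymbol u$ fixed, the solution $\boldsymbol\theta$ depends continuously on $\kappa$. This gives (P2) for all small $\kappa$.

*4) The setting of Proposition 1.* Here $\mathcal X$ is as in Case L and $E_q=0$, so no shunts arise and the prices are used as given. Let $(1+\mathbf i\kappa)x_q=u_q'+\mathbf i\theta_q'$. Then $\boldsymbol\ell$ is a bijective linear function of $\boldsymbol\theta'=(\theta_1',\theta_2')$ alone, and

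$$(1+\kappa^2)F=u_1'\theta_2'-u_2'\theta_1'+\frac\kappa2\left(\boldsymbol u'^{\mathrm T}\boldsymbol A\boldsymbol u'+\boldsymbol\theta'^{\mathrm T}\boldsymbol A\boldsymbol\theta'\right),\qquad\boldsymbol A=\begin{bmatrix}a_{31}+a_{12}&-a_{12}\\-a_{12}&a_{23}+a_{12}\end{bmatrix}\succ\boldsymbol 0 .$$

Setting $\boldsymbol\theta'=\boldsymbol 0$ gives (P1). The minimum of the right-hand side over $\boldsymbol u'$ is

$$\frac\kappa2\left(1-\frac1{\kappa^2\det\boldsymbol A}\right)\boldsymbol\theta'^{\mathrm T}\boldsymbol A\boldsymbol\theta' .$$

Since (10) states that $\kappa^2\det\boldsymbol A<1$, this gives (P2). The remaining steps apply to both results.

*5) Operating data.* For parameters $0\le s\le r$ and $t$, the data are as follows.

- The costs are $c_n=\lambda_n/2$ on $\mathcal I$ and $c_n=\lambda_n$ elsewhere.
- The bounds on $\mathcal I$ are $\bar P_o=P_o(\boldsymbol 1)-t$, and $\bar P_n=P_n(\boldsymbol 1)$ for $n\ne o$.
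- The lines of a spanning tree of each zone have the current rating $s$. All other lines have the rating $r$.
- The voltage range at $m_3$ is $[1-s,1+s]$, and it is $[0.9,1.1]$ elsewhere.
- In Case T, $\tan\bar\delta=-\tan\underline\delta=s$ on the branch $m_3m_1$.
- All other bounds are fixed so that they hold strictly at $\boldsymbol 1$.

With the normalization $V_{m_3}>0$, all feasible points lie within $O(r)$ of $\boldsymbol 1$. The objective is $f=\Lambda-\frac12\sum_{n\in\mathcal I}\lambda_nP_n$.

For $s=t=0$, every feasible point has the form $\boldsymbol v=\boldsymbol 1+\boldsymbol x$ with $\boldsymbol x\in\mathcal X$. Its slacks $\sigma_n=P_n(\boldsymbol 1)-P_n(\boldsymbol v)\ge0$ on $\mathcal I$ satisfy $\boldsymbol\sigma=-\boldsymbol\ell(\boldsymbol x)+O(\|\boldsymbol x\|^2)$. By (P1), there are $k_1,k_2>0$ with $F(\boldsymbol x)\ge k_1\|\boldsymbol x\|^2-k_2\|\boldsymbol\ell(\boldsymbol x)\|^2$. Therefore,

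$$f(\boldsymbol v)-f(\boldsymbol 1)\ge k_1\|\boldsymbol x\|^2-O(\|\boldsymbol x\|^4)+\frac12\sum_{n\in\mathcal I}\lambda_n\sigma_n-O(\|\boldsymbol\sigma\|^2).$$

Fix $r>0$ so small that this is positive for $\boldsymbol x\ne\boldsymbol 0$. Then $\boldsymbol 1$ is the unique optimizer for $s=t=0$.

*6) Concavity.* For $\boldsymbol v$ near $\boldsymbol 1$ and small $\boldsymbol x\in\mathcal X$, let $\boldsymbol v[\boldsymbol x]$ result from adding $x_qV_{m_q}$ to all voltages of $\mathcal A_q$, for $q=1,2$. This preserves the line currents inside the zones and $V_{m_3}$. In Case T, it also preserves $\arg V_{m_1}$. Hence it preserves all constraints that involve $s$.

Let $\mathcal X'$ be a complement of $\ker\boldsymbol\ell$ that contains $\hat{\boldsymbol x}$. By the implicit function theorem, there is a smooth map $\boldsymbol x(\boldsymbol v,\tau)\in\mathcal X'$ near $(\boldsymbol 1,0)$ with $\boldsymbol x(\boldsymbol v,0)=\boldsymbol 0$ and

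$$P_{\mathcal I}\big(\boldsymbol v[\boldsymbol x(\boldsymbol v,\tau)]\big)=P_{\mathcal I}(\boldsymbol v)-\tau\boldsymbol e_o .$$

It satisfies $\partial_\tau\boldsymbol x(\boldsymbol 1,0)=\hat{\boldsymbol x}$. Let $f_{\boldsymbol v}(\tau)$ be the objective along this curve. It differs from $\Lambda$ by an affine function of $\tau$, so $f_{\boldsymbol 1}''(0)=2F(\hat{\boldsymbol x})<0$.

Thus there is an open neighborhood $\mathcal U$ of $\boldsymbol 1$, independent of $s$, on which $f_{\boldsymbol v}''(0)<0$. Shrink it so that all constraints are slack on it, except those on $P_{\mathcal I}$ and those that involve $s$.

The curve through $\boldsymbol 1$ provides feasible points for all small $(s,t)$, with cost tending to $f(\boldsymbol 1)$. By compactness and step 5, all optimizers tend to $\boldsymbol 1$ as $(s,t)\to(0,0)$. Fix $s>0$ and an interval of values $t$ for which they lie in $\mathcal U$.

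If $\boldsymbol v$ is optimal for $t$, its curve is feasible for $t+\tau$ when $|\tau|$ is small. Hence $\varphi(t+\tau)\le f_{\boldsymbol v}(\tau)$, with equality at $\tau=0$. The function $\varphi$ is semialgebraic, so it is analytic except at finitely many points [22]. On an open interval without such points,

$$\varphi''(t)\le f_{\boldsymbol v}''(0)<0 .$$

As $\varphi$ is nondecreasing and $\varphi'$ is strictly decreasing, $\varphi'>0$ there. For rational $\boldsymbol b,\boldsymbol g,\kappa$, the prices and all bounds can be chosen rational. ∎

## Appendix C: Proof of Theorem 5

*1) Constants of the fixed grid.* Let $f$ be the objective of the fixed instance, and let $t_0$ be a rational point of the interval in Theorem 4. Then

$$\varphi(t_0+\tau)=\varphi_0+\varphi_1\tau-\varphi_2\tau^2+O(\tau^3),\qquad\varphi_1,\varphi_2>0 .$$

Since $\varphi$ is semialgebraic over the rationals, the $\varphi_i$ are fixed algebraic numbers. They can be approximated to any number of bits in polynomial time.

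The Łojasiewicz inequality [22, Cor. 2.6.7] states the following. If $h_1,h_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and $h_2=0$ implies $h_1=0$, then $h_1^R\le Ch_2$ for some integer $R\ge1$ and some constant $C$.

Apply it for $|V_n|\le2$ and $t$ in a small compact neighborhood of $t_0$. Take $h_1=\max\{0,\varphi(t)-f(\boldsymbol v)\}$, and let $h_2$ be the largest constraint violation of $\boldsymbol v$ at the load $t$. This gives

$$f(\boldsymbol v)\ge\varphi(t)-(Ch_2)^{1/R}.\tag{12}$$

*2) The instance.* Take the network of Lemma 3, and let $U$ be the number $D_L$ of its second ladder. Below, $\tilde O(\cdot)$ hides factors that are bounded by a fixed power of $U$. Let $\xi=U^{-C'}$ for a sufficiently large integer constant $C'$, and let $\varepsilon=\xi^{3R}$. Let $\gamma$ and $\eta_0$ be rational numbers within $\xi^3$ of

$$\varphi_1+\varphi_2\xi a_0\qquad\text{and}\qquad\frac{\varphi_2}{2(c_o+\varphi_1)},$$

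respectively. Fix $t=t_0$ and extend the grid as follows.

- The first source is bus $o$. Every other node becomes a new bus, tied to $o$ by an AC line of admittance $\varepsilon(1-\mathbf i)$ whose limits hold strictly at zero current.
- An arc of capacity $\bar z_l$ and unit cost $K_l$ becomes a DC branch with $0\le p_l\le\xi\bar z_l$ and $\eta_l=\eta_0\xi K_l$.
- The new buses have the voltage range $[0.9,1.1]$, $\bar Q_n=1$, $\bar P_n=0$, and $c_n=c_o$. The two exceptions are $\bar P_n=\xi a_0$ at the junction and $c_n=c_o+\gamma$ at the last sink.

The encoding length of the instance and $\log(1/\varepsilon)$ are polynomial in the length of the SUBSET SUM input.

*3) The objective.* Consider voltages with $|V_n|\le2$ and DC flows $\boldsymbol p=\xi\boldsymbol z$ within their bounds. The ties carry only $\tilde O(\varepsilon)$, and bus $o$ exports $\xi x$ into the DC branches.

At each new bus other than the last sink, let $\sigma_n$ be $\bar P_n$ minus the DC part of $P_n$. The DC loss is $\eta_0\xi^2K(\boldsymbol z)$, so the sink receives

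$$\xi(x+a_0)-\eta_0\xi^2K(\boldsymbol z)-\sum_n\sigma_n .$$

The objective of the extended grid is therefore

$$f(\boldsymbol v)-\gamma\xi(x+a_0)+(c_o+\gamma)\eta_0\xi^2K(\boldsymbol z)+\gamma\sum_n\sigma_n+\tilde O(\varepsilon).$$

Let $\Delta=f(\boldsymbol v)-\varphi(t_0+\xi x)$ and $f_0=\varphi_0-\varphi_1\xi a_0-\varphi_2\xi^2a_0^2/2$. Expanding $\varphi$ turns the objective into

$$f_0+\frac{\varphi_2\xi^2}2\,\Gamma(\boldsymbol z)+\Delta+\gamma\sum_n\sigma_n+\tilde O(\xi^3).\tag{13}$$

*4) Upper bound.* Decompose a minimizer $\boldsymbol z^\star\in\mathcal Z$ of $\Gamma$ into paths from $o$ or the junction to the sink. Inject $\xi$ times each path amount at the start of its path, and forward at every bus all that arrives on that path. The resulting flow respects the capacities, has the same $x$ as $\boldsymbol z^\star$, and satisfies $\sigma_n=0$ and $\boldsymbol z=\boldsymbol z^\star+\tilde O(\xi)$.

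On $\mathcal H$, use optimal voltages for the load $t_0+\xi x$, and set $V_n=V_o$ at the new buses. This point is feasible and has $\Delta=0$. By (13), the optimal value is at most

$$f_0+\frac{\varphi_2\xi^2}2\,\Gamma^\star+\tilde O(\xi^3).\tag{14}$$

*5) Lower bound.* Take any $\varepsilon$-solution and clip its DC flows to their bounds. This changes the objective and all constraint functions by $\tilde O(\varepsilon)$. Then $\sigma_n\ge-\tilde O(\varepsilon)$.

The voltages on $\mathcal H$ violate the constraints of the fixed grid at the load $t_0+\xi x$ by at most $\tilde O(\varepsilon)$. By (12), $\Delta\ge-\tilde O(\xi^3)$. Since $\Gamma=\tilde O(1)$, comparing (13) with (14) gives $\sum_n|\sigma_n|=\tilde O(\xi^2)$. Thus $\boldsymbol z$ satisfies the lossless conservation equations of $\mathcal Z$ up to $\tilde O(\xi)$.

Merge the first source and the last sink, and decompose $\boldsymbol z^\star-\boldsymbol z$ sign-consistently into paths and cycles. The paths carry $\tilde O(\xi)$ in total. Adding only the paths to $\boldsymbol z$ restores conservation and keeps each arc flow between $z_l$ and $z_l^\star$.

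Hence $\boldsymbol z$ is within $\tilde O(\xi)$ of $\mathcal Z$, and $\Gamma(\boldsymbol z)\ge\Gamma^\star-\tilde O(\xi)$. By (13) and (14), the objective of every $\varepsilon$-solution equals

$$f_0+\frac{\varphi_2\xi^2}2\left(\Gamma^\star+\tilde O(\xi)\right).$$

For $C'$ large enough, this determines $\Gamma^\star$ to within $1/(16L^2)$. By Lemma 3, it decides the SUBSET SUM instance. ∎
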